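# Electing a Near-Kemeny Winner Without Ranking the Rest: A 3/2-Approximation for the Feedback Score, with Matching Unique-Games Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Elkind and Shah proved that Tideman's rule elects an alternative whose Kemeny score is at most twice the optimum. Their guarantee holds even for the *feedback score*, which counts only the majority margins that a ranking overturns, and to which the known approximation schemes do not apply. We give a deterministic polynomial-time rule that lowers the factor from 2 to 3/2, for transitive and intransitive votes alike. Assuming the Unique Games Conjecture and $\mathcal{NP}\ne\mathcal{RP}$, this factor is optimal for the feedback score: no polynomial-time algorithm achieves a smaller constant, even with an arbitrarily small constant probability. For the less demanding Kendall tau score, we find a $(1+\varepsilon)$-approximate winner deterministically in time $2^{O(1/\varepsilon)}$ plus a polynomial, and show that this exponent is optimal under the Gap Exponential Time Hypothesis.

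## 1 INTRODUCTION

Kemeny's rule finds a ranking that disagrees with the votes on as few pairs as possible and elects its top alternative. The rule arises naturally when votes are noisy observations of a true ranking, but it is $\mathcal{NP}$-hard to compute [3]. The usual remedy is to approximate the whole ranking. When only a winner is needed, this may be much more work than necessary.

There are two ways to judge an approximate winner. Its *distance score* is the smallest total Kendall tau distance from the votes to a ranking that puts it first. Part of this distance is unavoidable, since on each pair every ranking disagrees with at least as many voters as there are in the minority. Subtracting this common part leaves the *feedback score*. The two scores have the same minimizers, but a multiplicative guarantee for the feedback score is stronger. For instance, adding many pairs of opposite votes makes every alternative nearly optimal in distance, while leaving all feedback scores unchanged.

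Elkind and Shah [7, Theorem 7] showed that Tideman's rule gives a 2-approximate winner. They define the Kemeny score by distance, but their proof and their tight example use the feedback score (see their Equation (3) and Appendix D). For that score, 2 is the best polynomial-time guarantee that we know of.

**Our Contribution:** We improve their theorem under both scores.

- We introduce the *cut rule*, which corrects the Tideman score by a minimum-cut term. It runs in polynomial time and is a 3/2-approximation for both scores (Theorem 1).
- Under the Unique Games Conjecture (UGC), any smaller constant for the feedback score implies $\mathcal P=\mathcal{NP}$. Achieving it with any fixed positive probability implies $\mathcal{RP}=\mathcal{NP}$ (Theorem 2).
- For the distance score, we give a deterministic $(1+\varepsilon)$-approximation that takes time $2^{O(1/\varepsilon)}+\mathrm{poly}(m,n)$ on $m$ alternatives and $n$ votes (Theorem 3). The Gap Exponential Time Hypothesis (Gap-ETH) rules out deterministic time $2^{o(1/\varepsilon)}\mathrm{poly}(m,n)$ (Theorem 4).

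Our algorithms accept arbitrary tournaments as votes, and our lower bounds hold even when all votes are rankings.

## 2 RELATED WORK

Most earlier work concerns the Kemeny *ranking* under the distance score. Finding it is $\mathcal{NP}$-hard already for three votes [15, 22]. It has constant-factor approximations (e.g., [1]) and an approximation scheme due to Kenyon-Mathieu and Schudy [13], and these guarantees pass to the top alternative. The best published dependence on $\varepsilon$ that we know of is $2^{\tilde O(1/\varepsilon^6)}$, from the randomized scheme in the full version of [13]. Karpinski and Schudy [12] gave an exact parameterized algorithm, which we use in Theorem 3, and a matching lower bound for exact computation.

Under the feedback score, the ranking problem is the minimum feedback arc set problem in general digraphs. It has an $O(\log m\log\log m)$-approximation [9], and every constant factor is hard under the UGC [10]. A recent preprint obtains this hardness without the UGC [19]. A constant guarantee for the winner therefore has to be obtained without a good ranking. The closest work to ours is that of Elkind and Shah [7], who did exactly this. Our proof of Theorem 1 refines their argument.

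Theorem 2 builds on Svensson's hardness result for feedback vertex set [24], which assumes Khot's UGC [14]. A proof of the UGC has appeared in a recent preprint [20]. We keep the assumption in our statement, but given [20] it can be dropped. The pruning argument in that proof adapts a technique from the study of selective and membership-comparable sets [23, 18, 4]. Our constructions also use Karp's vertex splitting [11] and the familiar device of blowing vertices up into clusters (e.g., [2]).

## 3 PRELIMINARIES

Let $A$ be a set of $m\ge2$ alternatives. A *vote* is a tournament on $A$, rankings being a special case, and a *profile* $\pi$ consists of $n$ votes. Let $n_{ab}$ be the number of votes preferring $a$ to $b$, and let $w(a,b)=\max(0,n_{ab}-n_{ba})$. The *majority graph* $G$ has an arc $a\to b$ of weight $w(a,b)$ whenever this weight is positive. We write $G_S$ for the subgraph induced by $S\subseteq A$, and $S-a$ for $S\setminus\{a\}$.

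An arc $a\to b$ is *backward* in a ranking that puts $b$ above $a$. The *feedback* of a ranking is the total weight of its backward arcs. Let $F(S)$ be the least feedback of a ranking of $G_S$. Equivalently, $F(S)$ is the least weight of a set of arcs meeting every directed cycle of $G_S$. In particular, $F$ is monotone under inclusion.

**Scores.** We use three scores of an alternative $a$, all to be minimized.

- *The Tideman score* [25] is $T(a)=\sum_{b\ne a}w(b,a)$. Its minimizers are the Tideman winners.
- *The feedback score* $K(a)$ is the least feedback of a ranking that puts $a$ first. Thus
$$K(a)=T(a)+F(A-a),\qquad K^*:=\min_a K(a)=F(A).\tag{1}$$
- *The distance score* $D(a)$ is the least number of pairwise disagreements between the votes and a ranking that puts $a$ first. Let $D^*=\min_a D(a)$.

Placing $x$ above $y$ causes $n_{yx}=\min(n_{xy},n_{yx})+w(y,x)$ disagreements. Hence, as in [5],
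$$D(a)=K(a)+\sum_{\{x,y\}\subseteq A}\min(n_{xy},n_{yx}).\tag{2}$$
For $\rho\ge1$, it follows that $K(a)\le\rho K^*$ implies $D(a)\le\rho D^*$.

**From graphs to profiles.** We recall a classical construction [17, 8]. Call a digraph *elementary* if its arc set is $\bigcup_{i=1}^sX_i\times Y_i$ for pairwise disjoint sets $X_1,Y_1,\dots,X_s,Y_s$. Let $R$ contain the other vertices. Fix an order within each set, and let a bar denote its reversal. The rankings
$$X_1\,Y_1\cdots X_s\,Y_s\,R\qquad\text{and}\qquad \bar R\,\bar X_s\,\bar Y_s\cdots\bar X_1\,\bar Y_1$$
agree exactly on the arcs of the digraph.

Now take a digraph with positive integer weights and no loops or opposite arcs. If it is a sum of $q$ elementary digraphs, we obtain $2q$ rankings whose majority graph is this digraph with all weights doubled. We say that this profile *realizes* the digraph. A single arc is elementary, so $q$ need not exceed the total weight. Doubling the weights does not affect ratios of feedback scores.

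**Split graphs.** For a loopless digraph $H$, let $\mathrm{fvs}(H)$ be the least number of vertices meeting every directed cycle. The *split graph* $\hat H$ has vertices $v^-,v^+$ and an arc $v^-\to v^+$ for each vertex $v$ of $H$. It also has an arc $u^+\to v^-$ for each arc $u\to v$ of $H$. All weights are 1.

The least feedback of $\hat H$ equals $\mathrm{fvs}(H)$ [11]. Indeed, every cycle using $u^+\to v^-$ also uses $v^-\to v^+$. So it suffices to delete arcs of the latter kind, and this corresponds to deleting vertices of $H$.

## 4 THE CUT RULE

Tideman's rule ignores the term $F(A-a)$ in (1). Although this term is hard to approximate, the cost of destroying the cycles through one given alternative is easy to compute.

For $b\in S\subseteq A$, let $\lambda_S(b)$ be the least weight of a set of arcs meeting every cycle of $G_S$ through $b$. Replace $b$ by a source carrying its outgoing arcs and a sink carrying its incoming arcs. Then $\lambda_S(b)$ is the value of a minimum source–sink cut. Define
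$$L(a)=\max_{b\ne a}\lambda_{A-a}(b).$$
The *cut rule* elects the alternatives that minimize $2T(a)+L(a)$.

**Lemma 1.** *For all $b\in S\subseteq A$, we have (i) $\lambda_S(b)\le T(b)$, (ii) $\lambda_S(b)\le F(S)$, and (iii) $F(S)\le\lambda_S(b)+F(S-b)$.*

*Proof.* The arcs entering $b$ meet every cycle through $b$, which gives (i). So does any set of arcs meeting all cycles, which gives (ii). For (iii), every cycle of $G_S$ either passes through $b$ or lies in $G_{S-b}$. The union of optimal arc sets for these two families therefore meets every cycle. □

**Theorem 1.** *The cut rule can be computed with $m(m-1)$ minimum-cut computations. On every profile of tournaments, each of its winners $a$ satisfies $K(a)\le\frac32K^*$ and $D(a)\le\frac32D^*$.*

*Proof.* The first claim follows from the definition. Let $b$ satisfy $K(b)=K^*$. We may assume that $a\ne b$. Put $x=\lambda_{A-a}(b)$. By (1), Lemma 1(iii), and the monotonicity of $F$,
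$$K(a)\le T(a)+x+F(A-a-b)\le T(a)+x+F(A-b).$$
We have $x\le L(a)$ by definition and $x\le T(b)$ by Lemma 1(i). Using each bound once gives
$$\begin{aligned}
2K(a)&\le 2T(a)+L(a)+T(b)+2F(A-b)\\
&\le 2T(b)+L(b)+T(b)+2F(A-b)\\
&\le 3T(b)+3F(A-b)=3K^*.
\end{aligned}$$
The second inequality holds because $a$ wins under the cut rule. The third holds because $L(b)\le F(A-b)$ by Lemma 1(ii). The bound on $D(a)$ follows from (2). □

**Example 1.** Elkind and Shah use the profile
$$c\succ b\succ a\succ d,\qquad b\succ a\succ d\succ c,\qquad a\succ d\succ c\succ b$$
to show that Tideman's rule can lose a factor of 2. Table 1 lists the scores. Tideman's rule ties $a$ with $b$, whereas the cut rule elects only the Kemeny winner $b$.

| | $a$ | $b$ | $c$ | $d$ |
|---|---|---|---|---|
| $T$ | 1 | 1 | 2 | 4 |
| $L$ | 1 | 0 | 0 | 1 |
| $2T+L$ | 3 | 2 | 4 | 9 |
| $K$ | 2 | 1 | 2 | 5 |

Table 1: The scores in Example 1.

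Our analysis of the cut rule is tight. Take a cycle $b\to c\to d\to b$ with weights 2, and add an arc $b\to a$ of weight 1. All four alternatives have $2T+L=4$, while $K(a)=3$ and $K^*=2$.

The cut rule is also Condorcet consistent. Let $c$ be a Condorcet winner and let $a\ne c$, so that $T(c)=0<T(a)$. Deleting the arcs into $a$ first shows that $\lambda_A(b)\le T(a)+L(a)$ for every $b$. Hence $2T(c)+L(c)\le T(a)+L(a)<2T(a)+L(a)$.

## 5 THE FACTOR 3/2 IS OPTIMAL

We now show that, under the assumptions below, no efficient rule improves on the cut rule for the feedback score.

### 5.1 THE RING CONSTRUCTION

Let $r\ge2$, and let $H_j$, $j\in\mathbb Z_r$, be loopless digraphs on the vertex set $\{1,\dots,N\}$. Denote the vertices of $\hat H_j$ by $v_j^-$ and $v_j^+$, and let $V_j^-$ and $V_j^+$ be the corresponding sets. The *ring* consists of disjoint copies of the split graphs $\hat H_j$, one *hub* $a_j$ for each $j$, and the following arcs for all $j$ and $v$:

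- $v_j^+\to a_{j+1}$, of weight 1;
- $a_j\to v_j^+$, of weight $3N$;
- $v_j^+\to v_{j+1}^-$, of weight $3N$.

The ring has no loops or opposite arcs, so it is realized by a profile of polynomially many rankings. The next lemma says that the hub $a_j$ is the only winner that avoids paying for the cycles of $H_j$.

**Lemma 2.** *In the ring, for every $j\in\mathbb Z_r$:*

*(i) $K(a_j)\le 2N+\sum_{i\ne j}\mathrm{fvs}(H_i)$;*

*(ii) $K(x)\ge 2N+\mathrm{fvs}(H_j)$ for every alternative $x\ne a_j$.*

*Proof.* For (i), consider the ranking
$$a_j,\ V_j^+,\ a_{j+1},\ \hat H_{j+1},\ \dots,\ a_{j+r-1},\ \hat H_{j+r-1},\ V_j^-,$$
in which each block $\hat H_i$, $i\ne j$, is ordered optimally. Every arc of weight $3N$ is forward, and so is every arc from $V_j^+$ to $V_j^-$. Apart from arcs inside the blocks $\hat H_i$, the only backward arcs are the $N$ arcs entering $a_j$ and the $N$ arcs $v_j^-\to v_j^+$. This proves (i).

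For (ii), if $x$ is not a hub, then $K(x)\ge T(x)\ge3N\ge2N+\mathrm{fvs}(H_j)$. Otherwise $x=a_i$ for some $i\ne j$, and $T(x)=N$. For each $v$, consider the cycle
$$a_j\to v_j^+\to v_{j+1}^-\to v_{j+1}^+\to\cdots\to v_{j+r-1}^+\to a_j.$$
These $N$ cycles avoid $a_i$, are pairwise arc-disjoint, and use no arc of $\hat H_j$. Meeting them costs at least $N$, and meeting the cycles of $\hat H_j$ costs a further $\mathrm{fvs}(H_j)$. Thus $F(A-a_i)\ge N+\mathrm{fvs}(H_j)$, and (ii) follows from (1). □

### 5.2 THE REDUCTION

We use the following consequence of Svensson's theorem [24, Theorem 1.1].

**Fact 1:** Assume the UGC. For every constant $\eta\in(0,1/2)$, there is a polynomial-time map from Boolean formulas to loopless digraphs $H$ such that $\mathrm{fvs}(H)\le\eta|V(H)|$ if the formula is satisfiable, and $\mathrm{fvs}(H)\ge(1-\eta)|V(H)|$ otherwise.

Excluding loops costs nothing. Apply Svensson's theorem with $\eta/2$. If more than an $\eta/2$ fraction of the vertices have loops, the formula is unsatisfiable, and we output a complete loopless digraph on $\lceil1/\eta\rceil$ vertices. Otherwise we delete the loops, which lowers $\mathrm{fvs}(H)$ by at most $\eta|V(H)|/2$.

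**Theorem 2.** *Assume the UGC, and fix $\delta\in(0,1/2)$ and $p\in(0,1]$. Suppose that a polynomial-time algorithm, on every profile of rankings, returns with probability at least $p$ an alternative $x$ with $K(x)\le(\frac32-\delta)K^*$. Then $\mathcal{RP}=\mathcal{NP}$. If the algorithm is deterministic, then $\mathcal P=\mathcal{NP}$.*

*Proof.* Let $r=\lceil2/p\rceil\ge 2$ and $\eta=\delta/r$. We first build a procedure that discards one of $r$ given formulas $\phi_j$, $j\in\mathbb Z_r$. We say that it *errs* if it discards the only satisfiable one.

*Discarding a formula.* For each $j$, apply Fact 1 to $\psi_j=\bigvee_{i\ne j}\phi_i$ to obtain $H_j$. Replace each $H_j$ by disjoint copies of itself, so that all have the same number $N$ of vertices. We may take $N$ to be the product of the original sizes, which is polynomial since $r$ is constant. The ratios $\mathrm{fvs}(H_j)/|V(H_j)|$ do not change. Build the ring, realize it by a profile, and run the algorithm $s$ times independently. Find a hub $a_j$ that is returned least often, and discard $\phi_j$.

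An error is possible only if exactly one formula, say $\phi_j$, is satisfiable. In that case $\psi_j$ is unsatisfiable and every other $\psi_i$ is satisfiable. Lemma 2 gives, in the ring,
$$K^*\le(2+(r-1)\eta)N,\qquad K(x)\ge(3-\eta)N\quad\text{for all }x\ne a_j.$$
Our choice of $\eta$ ensures that
$$\left(\tfrac32-\delta\right)\bigl(2+(r-1)\eta\bigr)\le3-2\delta+\tfrac32(r-1)\eta<3-\eta.$$
So $a_j$ is the only $(\frac32-\delta)$-approximate winner, and each run returns it with probability at least $p\ge2/r$. A least frequent hub is returned at most $s/r$ times. By Hoeffding's inequality, the procedure errs with probability at most $e^{-2s/r^2}$.

*Deciding satisfiability.* Given a formula $\phi$ with $\ell$ variables, keep a list of its restrictions, starting with $\phi$ itself. For each variable in turn, replace every formula on the list by its two restrictions on that variable. Then, while the list has at least $r$ members, apply the procedure to any $r$ of them. Once all variables are assigned, accept if some remaining formula evaluates to true.

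The list never has more than $2(r-1)$ members, and the procedure is called at most $r\ell$ times. An unsatisfiable $\phi$ is always rejected. If $\phi$ is satisfiable and no call errs, the list always contains a satisfiable formula, so $\phi$ is accepted. With $s=\lceil r^2\ln(2r\ell)\rceil$, the probability that some call errs is at most $1/2$. Thus satisfiability is in $\mathcal{RP}$. If the algorithm is deterministic, no call errs, and satisfiability is in $\mathcal P$. □

Theorem 2 also covers two natural relaxations. An algorithm with *expected* score at most $(\frac32-\delta)K^*$ is a $(\frac32-\frac\delta2)$-approximation with probability at least $\delta/3$, by Markov's inequality. And from a *shortlist* of constant size that contains a $(\frac32-\delta)$-approximate winner, we can pick a member at random.

Even without the UGC, the proof excludes a deterministic polynomial-time approximation scheme for the feedback score unless $\mathcal P=\mathcal{NP}$. With $r=2$, any $\mathcal{NP}$-hard gap between $\mathrm{fvs}(H)\le\alpha N$ and $\mathrm{fvs}(H)\ge\beta N$ rules out all factors below $(2+\beta)/(2+\alpha)$. The PCP theorem gives such a gap for vertex cover, which is the special case in which every edge is a pair of opposite arcs.

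## 6 THE DISTANCE SCORE

For the distance score, every factor above 1 is attainable [13]. The remaining question is how the running time must grow as the factor approaches 1.

### 6.1 A FASTER APPROXIMATION SCHEME

We first show that Tideman's rule is nearly optimal whenever the optimum is large compared with the number of votes.

**Lemma 3.** *Every Tideman winner $a$ satisfies $D(a)-D^*=K(a)-K^*\le\sqrt{2nK^*}$.*

*Proof.* The equality follows from (2). Let $t=T(a)$. By (1) and the monotonicity of $F$, we have $K(a)-K^*\le t$.

In an optimal ranking, the alternative in position $i+1$ has incoming weight at least $t$. At most $i\cdot n$ of this weight comes from the alternatives above it, and the rest is on backward arcs. Since $t\le(m-1)n$, summing over the positions gives
$$K^*\ge\sum_{i\ge0}\max(0,t-in)\ge\int_0^{t/n}(t-yn)\,dy=\frac{t^2}{2n}.$$
Hence $t\le\sqrt{2nK^*}$. □

When the optimum is small, we use a result of Karpinski and Schudy [12, Theorem 1].

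**Fact 2:** Given a complete digraph with nonnegative weights $z_{ab}$ satisfying $z_{ab}+z_{ba}=1$, a ranking whose backward arcs have the minimum total weight $\mathrm{OPT}$ can be found deterministically in time $2^{O(\sqrt{\mathrm{OPT}})}$ plus a polynomial in the input size.

**Theorem 3.** *Given a profile of tournaments and $\varepsilon\in(0,1]$, an alternative $a$ with $D(a)\le(1+\varepsilon)D^*$ can be found deterministically in time $2^{O(1/\varepsilon)}+\mathrm{poly}(m,n)$.*

*Proof.* Put $z_{ab}=n_{ab}/n$, so that $\mathrm{OPT}=D^*/n$. Run the algorithm of Fact 2 for the number of steps that suffices when $\mathrm{OPT}\le2/\varepsilon^2$. If it halts, return the top of its ranking. Otherwise $2n<\varepsilon^2D^*$, and we return a Tideman winner $a$. By Lemma 3 and $K^*\le D^*$, it satisfies $D(a)-D^*\le\sqrt{2nD^*}<\varepsilon D^*$. □

Lemma 3 also shows why the number of votes has to grow in Theorem 2. If $K^*>2n/\varepsilon^2$, a Tideman winner has feedback score at most $(1+\varepsilon)K^*$. Otherwise, trying all sets of at most $2n/\varepsilon^2$ arcs detects this and finds an exact winner. So for each fixed $n$, the feedback score has a polynomial-time approximation scheme.

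### 6.2 A MATCHING LOWER BOUND

Gap-ETH [6, 16] concerns 3-CNF formulas with $\ell$ variables and $O(\ell)$ clauses. It asserts that time $2^{\Omega(\ell)}$ is needed to distinguish satisfiable formulas from those in which every assignment violates some constant fraction of the clauses. The linear-size reductions of [21] give the following standard consequence.

**Fact 3:** Assume Gap-ETH. There are constants $d$ and $\gamma\in(0,1/4]$ for which no deterministic algorithm solves the following problem in time $2^{o(N)}$. Given an $N$-vertex graph of maximum degree at most $d$ and an integer $0\le\tau\le N$, distinguish vertex cover number at most $\tau-\gamma N$ from vertex cover number at least $\tau+\gamma N$.

**Theorem 4.** *Assume Gap-ETH. There is a constant $n$ such that no deterministic algorithm, given $\varepsilon$ and a profile of $n$ rankings, finds an alternative $x$ with $D(x)\le(1+\varepsilon)D^*$ in time $2^{o(1/\varepsilon)}\mathrm{poly}(m)$.*

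*Proof.* Take an instance from Fact 3. Obtain $H_1$ by replacing each edge by two opposite arcs, so that $\mathrm{fvs}(H_1)$ is the vertex cover number. Let $H_2$ have $N-\tau$ vertices and no arcs. For $i\in\{1,2\}$, write $i'=3-i$, and let $V_i^-,V_i^+$ be the two sides of $\hat H_i$.

*The construction.* Take $\hat H_1$, $\hat H_2$, and four *clusters* $P_1,Q_1,P_2,Q_2$ of $k=2N$ new alternatives each. For each $i$, add all arcs
$$Q_i\to P_i,\qquad P_i\to V_i^-,\qquad V_i^+\to Q_i,\qquad P_{i'}\to V_i^+$$
with weight 1, and all arcs $P_i\to Q_{i'}$ with weight 2. Until the last step, feedback scores refer to this digraph. Put
$$c_i=k^2+\mathrm{fvs}(H_i)+|V(H_{i'})|,\qquad c^*=\min(c_1,c_2).$$
Then $c_1-c_2=\mathrm{fvs}(H_1)-\tau$. So $|c_1-c_2|\ge\gamma N$, and knowing which of the two is smaller solves the instance. Also, $c^*\le c_2=k^2+N$.

Consider the ranking
$$P_i,\ V_{i'}^+,\ Q_{i'},\ P_{i'},\ V_{i'}^-,\ \hat H_i,\ Q_i,$$
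with $\hat H_i$ ordered optimally. Its backward arcs are those from $Q_i$ to $P_i$, those from $V_{i'}^-$ to $V_{i'}^+$, and $\mathrm{fvs}(H_i)$ arcs inside $\hat H_i$. Its feedback is $c_i$, so $K^*\le c^*$.

Let $j$ be the index with $c_j=c^*$. We claim that
$$K(x)\ge c^*+\gamma N/2\qquad\text{for every }x\notin P_j.\tag{3}$$

*Averaging over the clusters.* Fix a ranking $\sigma$ that starts with some $x\notin P_j$. A *transversal* $s=(p_1,q_1,p_2,q_2)$ picks one alternative from each cluster. Define its *cost* as the total weight of the backward arcs of $\sigma$ in the subgraph induced by $s$ and the two split graphs, where the weight of an arc is multiplied by $k$ for each of its endpoints in $s$. The feedback of $\sigma$ equals the expected cost of a uniformly random transversal.

Say that $s$ has *type* $i\in\{1,2\}$ if $\sigma$ orders it as $p_i,q_{i'},p_{i'},q_i$, and type 0 otherwise.

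A transversal of type $i$ costs at least $c_i$. It pays $k^2$ for the arc $q_i\to p_i$ and at least $\mathrm{fvs}(H_i)$ inside $\hat H_i$. Moreover, $q_{i'}$ is above $p_{i'}$, so each of the $|V(H_{i'})|$ arc-disjoint paths $p_{i'}\to v_{i'}^-\to v_{i'}^+\to q_{i'}$ has a backward arc.

A transversal of type 0 costs at least $2k^2\ge c^*+k^2/2$. Indeed, on the cycle $q_1\to p_1\to q_2\to p_2\to q_1$, the orders of types 1 and 2 are the only ones with backward weight less than 2.

*Proof of (3).* Suppose first that $x$ lies in a split graph. Then the $k$ arcs entering $x$ from a cluster are backward. Every transversal has a backward arc on its 4-cycle, so the arcs between clusters contribute at least $k^2$ more. The feedback is at least $k^2+k\ge c^*+N$.

Now suppose that $x$ lies in a cluster. Let $\theta_i$ be the fraction of transversals of type $i$. By the bounds above, the feedback of $\sigma$ is at least
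$$c^*+\theta_{j'}\gamma N+\theta_0k^2/2.\tag{4}$$
If $\theta_j\le1/2$, then (3) follows, since $k^2/2\ge\gamma N$. So assume that $\theta_j>1/2$. A transversal containing $x$ starts with $x$ and cannot have type $j$. Hence $1-\theta_j\ge1/k$.

Draw two independent uniform transversals, and turn the first into the second one coordinate at a time, in a fixed order. This gives $s^0,\dots,s^4$, each of which is uniformly distributed. Types 1 and 2 disagree on both of the pairs $\{p_1,q_1\}$ and $\{p_2,q_2\}$, so a single step cannot lead from one of these types to the other. Thus, if $s^0$ has type $j$ and $s^4$ does not, one of $s^1,\dots,s^4$ has type 0. By the union bound,
$$4\theta_0\ge\theta_j(1-\theta_j)\ge\frac1{2k}.$$
So (4) is at least $c^*+k/16=c^*+N/8\ge c^*+\gamma N/2$. This proves (3).

*The profile.* Our digraph has no loops or opposite arcs, and it is a sum of $d+13$ elementary digraphs. Six cover the arcs between clusters, six cover the arcs between clusters and split graphs, and one covers the arcs $v^-\to v^+$. The remaining arcs form a bipartite graph of maximum degree at most $d$, which is a union of $d$ matchings. So the digraph is realized by $n=2d+26$ rankings of $m\le12N$ alternatives.

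In this profile, $D^*\le nm^2/2\le72nN^2$. The weights are doubled, so (2), (3), and $K^*\le c^*$ give $D(x)\ge D^*+\gamma N$ for every $x\notin P_j$. For $\varepsilon=\gamma/(100nN)$, we have $\varepsilon D^*<\gamma N$. Every $(1+\varepsilon)$-approximate winner therefore lies in $P_j$ and reveals $j$. Since $1/\varepsilon=\Theta(N)$, the assumed algorithm would solve the instance in time $2^{o(N)}$, contradicting Fact 3. □

## 7 DISCUSSION

Under the stated complexity assumptions, we have determined the best polynomial-time factor for the Kemeny winner under the feedback score, and the best exponent of a deterministic approximation scheme under the distance score. For the feedback score, the two tasks of electing and ranking differ sharply. A winner can be found within a factor of 3/2, although under the UGC the optimal score itself is hard to approximate within any constant [10].

Several questions remain. The cut rule uses $m(m-1)$ minimum cuts, and we do not know whether nearly linearly many suffice for the same guarantee. It would be useful to find the exact ratio of Tideman's rule, and of the cut rule, for the distance score when all votes are rankings. Finally, Tideman's rule has a maximum likelihood interpretation [7]. We do not know whether some natural noise model leads to the cut rule.
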